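# Worst-Case Limits of Tour-First Heuristics for the Carrier-Vehicle Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

This paper studies the loss incurred in the planar Carrier-Vehicle Traveling Salesman Problem, with one target point per flight, when the visit sequence is taken from a short traveling salesman tour and the take-off and landing points are then optimized. Let $\alpha$ be the ratio of the two speeds. Over instances of unrestricted size, a shortest tour has worst-case ratio exactly $\alpha$, the same as if the Vehicle were never launched. The best of all tours within a factor $\beta$ of the shortest has a worst-case ratio bounded independently of $\alpha$ if and only if $\beta>2$. For every fixed $\beta<2$, this ratio is linear in $\alpha$. On instances with at most $n$ target points, the worst-case ratio of a shortest tour is $\Theta(\min\{\alpha,\sqrt{\alpha\ln(1+n/\alpha)}\})$.

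*Key words:* traveling salesman problem; multi-vehicle systems; worst-case analysis

---

## 1. Introduction

A ship that carries a drone can inspect a set of locations much faster than the ship alone, provided that the two routes are well coordinated. The Carrier-Vehicle Traveling Salesman Problem (CVTSP) models such missions. A slow Carrier moves freely in the plane and repeatedly deploys a fast Vehicle of limited autonomy, which visits one target point and returns. The objective is to minimize the mission time.

Once the visit sequence is fixed, the take-off and landing points can be found by solving a convex problem, known as the Carrier Vehicle Problem (CVP). It is therefore natural to obtain the sequence from the Traveling Salesman Problem (TSP) and then solve the CVP. We call such methods *tour-first*, and we ask what guarantees they can achieve.

Garone et al. (2010, 2011) combine an approximation scheme for the Euclidean TSP with the CVP, and give an error bound that depends on the instance data. The Ranking Based Algorithm (RBA) of Gambella et al. (2018) is an exact method that solves the CVP for sequences ranked by a lower bound that increases with their TSP length. Poikonen and Golden (2020) develop exact and heuristic methods for the same problem under the name Mothership and Drone Routing Problem.

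The constructive heuristic of Erdoğan and Yıldırım (2021, Algorithm 1) solves the CVP for a shortest Hamiltonian path. Those authors exhibit an instance with 20 target points whose optimal sequence differs from the TSP sequence, and they improve the constructive solution by Iterated Local Search (ILS). Their example raises two questions. How bad can the shortest sequence be? How much longer than the shortest might a good sequence have to be?

Writing $\alpha$ for the speed ratio, an elementary comparison with the Carrier-only tour shows that a shortest sequence loses at most a factor $\alpha$. Comparisons of this type for trucks and drones on networks appear in Wang et al. (2017) and Agatz et al. (2018). In an asymptotic planar model with randomly distributed customers, Carlsson and Song (2018) find a speed-up of order $\sqrt\alpha$. These results measure the benefit of having a drone. A lower bound for a tour-first method requires more, since the sequence must remain bad after the flights have been optimized.

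We obtain three results.

1. The worst-case ratio of the constructive heuristic is exactly $\alpha$, for every $\alpha\ge1$ and every positive autonomy, however ties between shortest paths are broken.
2. Suppose that the CVP is solved for *every* sequence whose TSP length is at most $\beta$ times the minimum. The worst-case ratio is at least $(\sqrt\beta-\sqrt{2\beta-2})^2\alpha$ for $1\le\beta<2$, and at least $\alpha^{1/4}/100$ for $\beta=2$. For $2<\beta\le3$, it is $O(1/(\beta-2))$, uniformly in the speeds and the autonomy.
3. The first two results allow arbitrarily many target points. With at most $n$ of them, the worst-case ratio of the constructive heuristic is $\Theta(\min\{\alpha,\sqrt{\alpha\ln(1+n/\alpha)}\})$.

Several of our tools have precedents. Our main instances consist of layers of rapidly decreasing scale along a line, an arrangement that Dumitrescu and Tóth (2016) use for disks in the TSP with neighborhoods. The new ingredient is a trade-off between the length of an arbitrary sequence and the distance that it forces the Carrier to travel. Our upper bounds attach pieces of a tour to a backbone, in the spirit of Khuller et al. (1995), and use partitioning and exchange arguments of the kind found in Karp (1977).

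Section 2 defines the problem and gives two basic properties. Sections 3 and 4 contain the lower and upper bounds that locate the threshold. Section 5 treats the number of target points, and Section 6 concludes.

## 2. Problem Definition and Basic Properties

### 2.1. Problem Definition

An instance consists of target points $q_j\in\mathbb R^2$, $j\in T=\{1,\dots,n\}$, an origin $p_o$, a destination $p_f$, a Carrier speed $V_c$, a Vehicle speed $V_v\ge V_c$, and an autonomy $a>0$. We choose the unit of time so that $V_c=1$, and write $\alpha=V_v/V_c$.

A solution specifies a sequence $\sigma$ of $T$, together with a take-off point $p_{to,j}$ and a landing point $p_{l,j}$ for each $j$. The visit duration

$$t_j=\max\left\{\|p_{to,j}-p_{l,j}\|,\ \frac{\|p_{to,j}-q_j\|+\|q_j-p_{l,j}\|}{\alpha}\right\}$$

may not exceed $a$. The Carrier transports the Vehicle from $p_o$ to the first take-off point, from each landing point to the next take-off point, and from the last landing point to $p_f$. The mission time is the total length of these legs plus $\sum_j t_j$.

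Table 1 collects our notation. We exclude the trivial instances with $z^*=0$.

| Symbol | Meaning |
|---|---|
| $R$ | Half of the range of the Vehicle, $R=\alpha a/2$ |
| $L(\sigma)$ | Length of the polygonal path $p_o,q_{\sigma(1)},\dots,q_{\sigma(n)},p_f$ |
| $z(\sigma)$ | Minimum mission time for $\sigma$, i.e., the optimal value of the CVP |
| $L^*,\ z^*$ | Minima of $L(\sigma)$ and $z(\sigma)$ over all sequences |

**Table 1** Notation

A sequence with $L(\sigma)=L^*$ is called *shortest*. We write $|P|$ for the length of a path or walk $P$.

**Definition 1.** For $\alpha,\beta\ge1$, let

$$\rho(\alpha,\beta)=\sup\frac{\min\{z(\sigma):L(\sigma)\le\beta L^*\}}{z^*},$$

where the supremum is over all instances with speed ratio $\alpha$. Let $\rho_n(\alpha)$ be the supremum of $z(\sigma)/z^*$ over all such instances with at most $n$ target points and all their shortest sequences $\sigma$.

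Scaling the plane and the autonomy together preserves these ratios. Hence neither supremum changes if $a$ is fixed at any positive value.

### 2.2. Basic Properties

We first record the elementary comparison mentioned in the introduction.

**Lemma 1.** *Every sequence satisfies $L(\sigma)/\alpha\le z(\sigma)\le L(\sigma)$. Consequently, $\rho(\alpha,\beta)$ and $\rho_n(\alpha)$ lie in $[1,\alpha]$.*

*Proof.* The Vehicle passes through the target points in the order $\sigma$ and never moves faster than $\alpha$, which gives the first inequality. The choice $p_{to,j}=p_{l,j}=q_j$ gives the second. A shortest sequence therefore satisfies $z(\sigma)\le L^*\le\alpha z^*$. □

The next lemma replaces the take-off and landing points by a single *service point* $x_j$ for each target point. For $x=(x_j)_{j\in T}$, let $X(\sigma,x)$ be the length of the path $p_o,x_{\sigma(1)},\dots,x_{\sigma(n)},p_f$, and let $Y(x)=\sum_j\|x_j-q_j\|$.

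**Lemma 2.** *Let $\sigma$ be any sequence.*

*(i) If $\lambda\in[0,1]$ and $(1-\lambda)\|x_j-q_j\|\le R$ for all $j$, then*

$$z(\sigma)\le X(\sigma,x)+\frac{2Y(x)}{\alpha}+\lambda L(\sigma).$$

*(ii) There is an $x$ with $\|x_j-q_j\|\le R$ for all $j$, $X(\sigma,x)\le z(\sigma)$, and $Y(x)\le\alpha z(\sigma)/2$.*

*Proof.* For (i), let the Vehicle take off and land at $(1-\lambda)x_j+\lambda q_j$. Then $t_j=2(1-\lambda)\|x_j-q_j\|/\alpha\le a$. By convexity of the norm, the Carrier travels at most $(1-\lambda)X(\sigma,x)+\lambda L(\sigma)$.

For (ii), take an optimal solution of the CVP, and let $x_j$ be whichever of $p_{to,j}$ and $p_{l,j}$ is nearer to $q_j$. Then $\|x_j-q_j\|\le\alpha t_j/2\le R$, and the Carrier passes through these points in the order $\sigma$. □

Applying (ii) to an optimal sequence gives a polygonal path $S$ from $p_o$ to $p_f$ for which the distances $\delta_j=\operatorname{dist}(q_j,S)$ satisfy

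$$|S|\le z^*,\qquad \delta_j\le R\quad(j\in T),\qquad \sum_{j\in T}\delta_j\le\frac{\alpha z^*}{2}.\tag{1}$$

We use $S$ and $\delta_j$ in Section 4 and in the Appendix.

## 3. Lower Bounds

### 3.1. Layered Instances

Fix $\alpha$, $a$, an even integer $K\ge2$, and a real number $\gamma>1$. For an integer $N\ge2$, put

$$s_k=N^{-k},\qquad h_k=\gamma s_k/2.$$

For $k=1,\dots,K$, *row $k$* consists of the target points $(is_k,h_k)$, $i=1,\dots,N^k$. We set $p_o=p_f=(0,0)$ and take $N$ large enough that $h_1\le R$. Throughout this section, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly over the sequences considered, with all other parameters fixed.

**Lemma 3.** *The layered instance satisfies $L^*\le K+\gamma/N$ and $z^*\le2+\gamma K/\alpha$.*

*Proof.* Climb from the origin to height $h_1$, sweep the rows from top to bottom in alternating directions, and descend to the origin. Since $K$ is even, this walk has length $K+2h_1=K+\gamma/N$.

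For the second bound, sort the target points by abscissa and let $x_j$ be the projection of $q_j$ on the horizontal axis. Then $X(\sigma,x)=2$ and $Y(x)=\gamma K/2$. Apply Lemma 2(i) with $\lambda=0$. □

Informally, a sequence can treat a row in two ways. It can sweep the row once, in which case the Carrier must sweep it too. Alternatively, it can cover the row by closed excursions from the axis, which for large $\gamma$ costs almost twice the length of the row. The next lemma makes this trade-off precise for arbitrary sequences.

**Lemma 4.** *For every sequence $\sigma$ of the layered instance with $L(\sigma)\le4K$, there is a finite family of tuples $(m,s,\ell,\xi,\omega,e)$ of nonnegative numbers, with $m$ a positive integer, such that*

$$\sum ms\ge K-o(1),\quad \sum\ell\le L(\sigma),\quad \sum\xi\le z(\sigma),\quad \sum\omega\le\frac{\alpha z(\sigma)}2,\quad \sum e=o(1),\tag{2}$$

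*and every tuple satisfies*

$$\ell+e\ge(m-1+\gamma)s,\tag{3}$$

$$\ell+\xi+e\ge\left(m-1+\sqrt{(m-1)^2+\gamma^2}\right)s,\tag{4}$$

$$\omega\ge\lfloor m/2\rfloor\,(ms/2-\xi).\tag{5}$$

*Proof.* Take $x$ from Lemma 2(ii). By Lemma 1, $Y(x)\le2\alpha K$. For each $k$, delete from $\sigma$ every target point $j$ of row $k$ with $\|x_j-q_j\|>\sqrt N s_k$. If $b_k$ points are deleted from row $k$, then

$$\sum_k b_ks_k\le Y(x)/\sqrt N=o(1).$$

Put $p_o$ and $p_f$ at the ends of the remaining sequence. Regard them as members of row $K+1$ that are their own service points. Every remaining point in a row of index greater than $k$ now has height at most $h_k/N$ and lies within $s_k/\sqrt N$ of its service point.

A *run* is a maximal block of consecutive points from a single row $k\le K$. Each run yields one tuple. Let $m$ be its number of points, let $s=s_k$, and let $\omega$ be the sum of $\|x_j-q_j\|$ over these points. *Extend* the run by each of its two neighbors in the sequence that belongs to a row of index greater than $k$. Let $\ell$ be the length of the path through the extended run, and let $\xi$ be the length of the path through the corresponding service points.

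Each pair of consecutive points belongs to at most one extended run, and the deletions lengthen neither path. This proves the first four relations in (2).

To prove (5), number the points of the run from left to right, and pair point $i$ with point $i+\lceil m/2\rceil$ for $i\le\lfloor m/2\rfloor$. The points of a pair are at least $ms/2$ apart, while their service points are at most $\xi$ apart. Each pair thus contributes at least $ms/2-\xi$ to $\omega$.

It remains to choose $e$. Let $u$ and $v$ be the first and last points of the extended run. Let $w\ge(m-1)s$ be the distance between the leftmost and rightmost points of the run itself.

*Case 1: The run is extended at both ends.* Both $u$ and $v$ lie at least $H=(1-1/N)\gamma s/2$ below the row, so $\ell\ge w+2H$. The extended run and the segment $vu$ form a closed polygon through $u$ and the two extreme points of the run. A triangle with base $w$ and height at least $H$ has perimeter at least $w+\sqrt{w^2+4H^2}$. Hence

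$$\ell+\|u-v\|\ge w+\sqrt{w^2+\gamma^2s^2}-\gamma s/N.$$

Moreover, $\xi\ge\|u-v\|-2s/\sqrt N$. Thus (3) and (4) hold with $e=(\gamma/N+2/\sqrt N)s$. Row $k$ has at most $1/s_k$ runs, so these errors sum to at most $K(\gamma/N+2/\sqrt N)=o(1)$.

*Case 2: The run has a neighbor in a row of index less than $k$.* We have

$$\ell\ge w,\qquad \ell+\|u-v\|\ge2w,\qquad \xi\ge\|u-v\|-2\sqrt N s.$$

Thus (3) and (4) hold with $e=(\gamma+2\sqrt N)s$. Rows $1,\dots,k-1$ contain at most $2N^{k-1}$ points, each adjacent to at most two runs. Row $k$ therefore has at most $4N^{k-1}$ runs of this kind. Their errors, summed over all rows, are at most $4K(\gamma+2\sqrt N)/N=o(1)$. □

### 3.2. Sequences of Less Than Twice the Minimum Length

Our first main result follows from a convex combination of (3) and (4).

**Proposition 1.** *For every $\alpha\ge1$ and $1\le\beta<2$,*

$$\rho(\alpha,\beta)\ge\left(\sqrt\beta-\sqrt{2\beta-2}\right)^2\alpha.$$

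*In particular, $\rho(\alpha,1)=\alpha$. Both statements remain true if only instances with $p_o=p_f$ are considered.*

*Proof.* Consider a layered instance and any sequence with $L(\sigma)\le\beta L^*$. By Lemma 3, $L(\sigma)\le\beta K+o(1)$, so Lemma 4 applies for large $N$.

Put $\theta=2/(\gamma+1)\in(0,1)$, so that $\theta\gamma=2-\theta$. The right-hand side of (4) is at least $2(m-1)s$. Adding $\theta$ times (3) to $1-\theta$ times (4) gives

$$\ell+(1-\theta)\xi+e\ge\big((2-\theta)(m-1)+\theta\gamma\big)s=(2-\theta)ms.$$

Summing over the tuples and using (2), we obtain

$$L(\sigma)+(1-\theta)z(\sigma)\ge(2-\theta)K-o(1).$$

Every sequence under consideration therefore satisfies

$$z(\sigma)\ge\frac{2-\theta-\beta}{1-\theta}\,K-o(1).$$

Now use $z^*\le2+\gamma K/\alpha$, let $N\to\infty$, and then let $K\to\infty$. This yields

$$\rho(\alpha,\beta)\ge\frac{\alpha(2-\theta-\beta)}{\gamma(1-\theta)}=\alpha\left(\frac\beta\gamma-\frac{2\beta-2}{\gamma-1}\right).$$

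For $1<\beta<2$, the choice $\gamma=\sqrt\beta/(\sqrt\beta-\sqrt{2\beta-2})$ gives the stated bound. For $\beta=1$, let $\gamma\downarrow1$ and use Lemma 1 for the reverse inequality. □

For example, the main experiments of Erdoğan and Yıldırım (2021) use $\alpha=5$. At that speed ratio, their constructive heuristic can lose a factor arbitrarily close to $5$, and the best of all tours within $1\%$ of the shortest can lose a factor above $3.7$. For general $\alpha$, any tour-first method based on a $3/2$-approximation for the TSP has worst-case ratio above $\alpha/20$. Proposition 1 also applies to the incumbent of the RBA until that algorithm reaches sequences longer than $\beta L^*$.

### 3.3. Sequences of About Twice the Minimum Length

The bound of Proposition 1 vanishes as $\beta\uparrow2$. Nevertheless, the ratio is still unbounded at $\beta=2$. By (4), short excursions cost more than twice the length that they cover, and by (5), long excursions take a long time to serve.

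**Proposition 2.** *For every $\alpha\ge1$ and $\varepsilon\ge0$,*

$$\rho(\alpha,2+\varepsilon)\ge\frac1{100}\min\left\{\alpha^{1/4},(2\varepsilon)^{-1/2}\right\},$$

*where the second term is infinite if $\varepsilon=0$.*

*Proof.* Since $\rho\ge1$, we may assume that $\varepsilon\le1/2$. Let

$$\mu=\left\lfloor\min\{\sqrt\alpha,1/(2\varepsilon)\}\right\rfloor\ge1,\qquad\eta=1/\mu,\qquad\gamma=5\sqrt\mu.$$

Then $\eta^2\alpha\ge1$ and $\varepsilon\le\eta/2$. Consider a sequence of the layered instance with $L(\sigma)\le(2+\varepsilon)L^*$. It satisfies $L(\sigma)\le(2+\eta/2)K+o(1)$, so Lemma 4 applies for large $N$. We claim that every tuple satisfies

$$\ell+5\xi+4\eta^2\omega+e\ge(2+\eta)ms.\tag{6}$$

If $m\le2\mu$, then

$$\big((1+\eta)m+1\big)^2-(m-1)^2=(\eta m+2)(2+\eta)m\le24\mu\le\gamma^2,$$

and (6) follows from (4). If $m>2\mu$, then (4) gives $\ell+\xi+e\ge2(m-1)s\ge(2-\eta)ms$, while (5) gives $\xi+\eta\omega\ge ms/2$. Adding $4\eta$ times the second inequality to the first proves (6).

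Summing (6) and using (2), we find

$$7\eta^2\alpha\,z(\sigma)\ge(5+2\eta^2\alpha)z(\sigma)\ge(2+\eta)K-L(\sigma)-o(1)\ge\eta K/2-o(1).$$

Hence $z(\sigma)\ge\mu K/(14\alpha)-o(1)$. Passing to the limit as in Proposition 1 gives $\rho(\alpha,2+\varepsilon)\ge\mu/(14\gamma)=\sqrt\mu/70$. The assertion follows because $\lfloor t\rfloor\ge t/2$ for $t\ge1$ and $70\sqrt2<100$. □

## 4. An Upper Bound Above the Threshold

We now show that every $\beta>2$ suffices for a constant ratio. The following lemma converts a path into closed walks that start near the target points that they serve.

**Lemma 5.** *Let $M\ge1$, and let $P$ be a polygonal path through the target points $q_j$, $j\in J$. For each $j\in J$, let $b_j$ be any point, and put $d_j=\|q_j-b_j\|$. There are closed walks of total length at most $(2+1/M)|P|$ with the following properties.*

*(i) Each walk starts and ends at a point, called its root, that is an endpoint of $P$ or one of the points $b_j$.*

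*(ii) Each $j\in J$ is assigned to a walk through $q_j$ whose root $r_j$ satisfies $\|q_j-r_j\|\le(2M+4)d_j$.*

*Proof.* The case $|P|=0$ is trivial. Parametrize $P$ by arc length, let $\tau_j$ be a position of $q_j$, and put $I_j=[\tau_j-Md_j,\tau_j+Md_j]$. Introduce two dummy indices $c$ at the positions $0$ and $|P|$, with $b_c=q_c$ equal to the corresponding endpoint and $d_c=0$.

Select the two dummy indices. Then, as in the Vitali covering argument, scan $J$ in nondecreasing order of $d_j$, and select $j$ if $I_j$ is disjoint from the intervals of all indices selected so far. The selected intervals are disjoint subsets of $[0,|P|]$, so $2\sum_c d_c\le|P|/M$, where $c$ ranges over the selected indices.

Cut $P$ halfway between consecutive selected positions. For each selected $c$, form the walk that goes from $b_c$ to $q_c$, traverses the piece containing $\tau_c$ once in each direction, and returns to $b_c$. These walks have the required total length.

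Assign $j$ to a piece containing $\tau_j$, and let $c$ be the selected index of that piece. Some selected $c'$, possibly $j$ itself, has $d_{c'}\le d_j$ and $I_{c'}\cap I_j\ne\emptyset$. Hence

$$|\tau_j-\tau_c|\le|\tau_j-\tau_{c'}|\le2Md_j.$$

If $c\ne c'$, disjointness gives $Md_c<|\tau_c-\tau_{c'}|\le4Md_j$. In either case $d_c\le4d_j$, so $\|q_j-b_c\|\le(2M+4)d_j$. □

With unlimited autonomy, it would suffice to attach these walks to the path $S$ of (1). Most of the next proof is devoted to keeping the flights within range.

**Proposition 3.** *For every $\alpha\ge1$ and $0<\varepsilon\le1$, we have $\rho(\alpha,2+\varepsilon)\le4100/\varepsilon$.*

*Proof.* Put $M=2/\varepsilon$ and $\Delta=R+z^*$. By (1), every target point is within $\Delta$ of every point of $S$. Let $P$ be the path of a shortest sequence. If $L^*\le Mz^*$, that sequence suffices by Lemma 1. We therefore assume that $z^*<L^*/M$.

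*Case 1: $L^*\le300M\Delta$.* Apply Lemma 5 to $P$, with $b_j$ a point of $S$ nearest to $q_j$. All roots lie on $S$. Follow $S$, insert each closed walk at its root, and list each target point when it is met on its assigned walk. The resulting sequence satisfies

$$L(\sigma)\le z^*+(2+1/M)L^*\le(2+\varepsilon)L^*.$$

Take $x_j=r_j$ and $\lambda=z^*/\Delta$. Then $(1-\lambda)\|x_j-q_j\|\le R$, $X(\sigma,x)\le z^*$, and $\lambda L(\sigma)\le900Mz^*$. Lemma 2(i) and (1) give

$$z(\sigma)\le z^*+(2M+4)z^*+900Mz^*\le4100z^*/\varepsilon.$$

*Case 2: $L^*>300M\Delta$.* Lay down a square grid of side $R/3$ such that every grid line is at distance at least $R/7$ from $p_o$ and contains no vertex of $P$. Let $G$ be the union of the boundaries of the closed cells that meet the $R$-neighborhood of $S$.

That neighborhood is covered by at most $z^*/R+1=\Delta/R$ disks of radius $2R$, each meeting at most $14^2$ cells. The perimeters of these cells thus sum to at most $784\Delta/3$. Since the neighborhood is connected, so is $G$, and the cell boundaries can be spliced into one closed walk. Adding a return trip from $p_o$ to the boundary of its cell gives a closed walk $W$ from $p_o$ that covers $G$ and has length at most $262\Delta$.

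Cut $P$ wherever it meets a grid line. Apply Lemma 5 to each subpath that contains a target point, with $b_j$ a point of $S\cup G$ nearest to $q_j$. Such a subpath lies in a single cell whose boundary is contained in $G$. Its endpoints and its points $b_j$ therefore lie both in that cell and in $S\cup G$. Consequently,

$$r_j\in S\cup G,\qquad\|q_j-r_j\|\le\min\{R/2,\ (2M+4)\delta_j\}.\tag{7}$$

Follow $W$ and then $S$. Insert each closed walk at its root, doing so while following $S$ if the root lies on $S$, and while following $W$ otherwise. The resulting sequence satisfies

$$L(\sigma)\le263\Delta+(2+1/M)L^*\le(2+\varepsilon)L^*.$$

The Carrier will follow a shrunken copy of $W$. Put $\nu=\min\{1,14z^*/R\}$. Let $x_j=r_j$ if $r_j\in S$, and let $x_j=(1-\nu)p_o+\nu r_j$ otherwise. Since $\nu\Delta\le15z^*$,

$$X(\sigma,x)\le\nu|W|+|S|\le3931z^*.$$

We claim that

$$\|x_j-q_j\|\le\min\{R,\ 14(2M+5)\delta_j\}.\tag{8}$$

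If $x_j=r_j$, this follows from (7). Otherwise, $r_j\in G$ and $\nu=14z^*/R<1$. In that case,

$$\|x_j-q_j\|\le(1-\nu)\Delta+\nu R/2\le R+z^*-\nu R/2\le R,$$

and

$$R/14<R/7-z^*\le\operatorname{dist}(r_j,S)\le(2M+5)\delta_j.$$

This proves (8). Lemma 2(i) with $\lambda=0$ now gives

$$z(\sigma)\le\big(3931+14(2M+5)\big)z^*\le4100z^*/\varepsilon.\qquad\square$$

We have not optimized the constant. If the autonomy is unlimited, the construction of Case 1 applies with $\lambda=0$ and gives the ratio $5+4/\varepsilon$.

Since $\rho(\alpha,\beta)$ is nonincreasing in $\beta$, Lemma 1 and Propositions 1–3 locate the threshold exactly.

**Corollary 1.** *For fixed $\beta\ge1$, the ratio $\rho(\alpha,\beta)$ is bounded as a function of $\alpha$ if and only if $\beta>2$. For fixed $1\le\beta<2$, it is $\Theta(\alpha)$.*

## 5. Dependence on the Number of Target Points

The layered instances are very large. The next result shows that large instances are unavoidable, and gives a better guarantee for the constructive heuristic on smaller ones.

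**Proposition 4.** *For all $n\ge1$ and $\alpha\ge1$,*

$$\rho_n(\alpha)=\Theta\left(\min\left\{\alpha,\sqrt{\alpha\ln(1+n/\alpha)}\right\}\right),$$

*with absolute implied constants. The lower bound holds on instances with a unique shortest sequence, where $p_o$ and $p_f$ may differ.*

The proof is in the Appendix. The ratio grows like $\sqrt n$ until $n$ reaches $\alpha$ and then very slowly, so that a loss of order $\alpha$ requires $e^{\Omega(\alpha)}$ target points. The ILS algorithm of Erdoğan and Yıldırım (2021) never returns a solution worse than the constructive one, and hence inherits the upper bound.

## 6. Conclusions

Optimizing the flights along a shortest tour does not improve on the worst-case guarantee $\alpha$ of leaving the Vehicle on board. Searching among nearly shortest tours improves that guarantee by at most a constant factor. A guarantee independent of the speeds is possible precisely when the search admits tours up to some fixed factor above twice the minimum length.

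Our lower bounds use closely spaced target points, and they do not conflict with the good performance reported on random instances. They also do not bound the ILS algorithm, which is free to move to long sequences. Its worst-case ratio remains open, as do the exact growth of $\rho(\alpha,2)$ and the order of $\sup_\alpha\rho(\alpha,2+\varepsilon)$, which we have placed between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

## Appendix

Throughout, $\Phi=\sqrt{\alpha\ln(1+n/\alpha)}$, and all implied constants are absolute.

### A. Proof of the Upper Bound in Proposition 4

*Proof.* Since $\Phi$ increases with $n$, consider an instance with exactly $n$ target points. Let $\sigma$ be a shortest sequence, with path $P$. By Lemma 1, it suffices to prove that $z(\sigma)=O(\Phi z^*)$. We use the fact that any $m\ge1$ points in a square of side $r$ lie on a path of length $O(r\sqrt m)$ (Few 1955).

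Put

$$D=\max\{z^*,\max_j\|q_j-p_o\|\},\qquad\lambda=\frac{3z^*}{D+2z^*}\le1.$$

By (1), $D\le R+z^*$. If every $x_j$ is within $2z^*$ of $p_o$, then $(1-\lambda)\|x_j-q_j\|\le D-z^*\le R$. For such $x$, Lemma 2(i) gives

$$z(\sigma)\le X(\sigma,x)+2Y(x)/\alpha+3z^*L^*/D.\tag{9}$$

*Case 1: $n\le\alpha$.* Take $x_j=p_o$ for all $j$. Then $X(\sigma,x)\le z^*$, $Y(x)\le\alpha z^*/2+nz^*$, and $L^*=O(D\sqrt n)$. By (9), $z(\sigma)=O(\sqrt n\,z^*)=O(\Phi z^*)$.

*Case 2: $n>\alpha$.* We first claim that, for every $r\ge z^*$, some connected network of length $O(\Phi r)$ contains $S$ and all target points with $\delta_j\le r$.

Put $r_i=2^{-i}r$. The $r_i$-neighborhood of $S$ is covered by at most $2^i+1$ squares of side $4r_i$ centered on $S$. By Few's bound and the Cauchy–Schwarz inequality, any $m$ points of this neighborhood can be joined to $S$ at a total length of

$$O\big(r_i\sqrt{2^im}\big)=O\big(\sqrt{rr_im}\big).$$

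Let $I=\lceil\log_2(n/\alpha)\rceil$. For $0\le i<I$, let $n_i$ count the target points with $r_{i+1}<\delta_j\le r_i$. By (1), $\sum_i r_in_i\le\alpha z^*\le\alpha r$, and hence

$$\sum_{i<I}\sqrt{rr_in_i}\le r\sqrt{\alpha I}.$$

The points with $\delta_j\le r_I$ cost a further $O(\sqrt{rr_In})=O(r\sqrt\alpha)$. This proves the claim. Taking $r=D$ and doubling the network shows that $L^*=O(\Phi D)$.

Next, let $B$ be the disk of radius $3z^*$ about $p_o$, and let $L_B$ be the length of $P$ inside $B$. The maximal subpaths of $P$ outside $B$ have both endpoints on the boundary circle. Pair these endpoints, counted with multiplicity, by nonoverlapping arcs of the circle. The outside subpaths, these arcs, and one full copy of the circle form a connected multigraph with even degrees. They can therefore be traversed by a closed walk of length $L^*-L_B+O(z^*)$.

Join this walk to $p_o$ by a return trip. Add a double traversal of the network for $r=3z^*$, and finish with the segment from $p_o$ to $p_f$. The result visits every target point and has length $L^*-L_B+O(\Phi z^*)$. Since $P$ is shortest, $L_B=O(\Phi z^*)$.

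Call a target point *near* if it is within $2z^*$ of $p_o$. Set $x_j=q_j$ for near points. For any other $j$, let $x_j$ be the last near point preceding it in $\sigma$, or $p_o$ if there is none. In the latter situation, where $j$ is not near, $\delta_j>z^*$ and so $\|x_j-q_j\|\le\delta_j+3z^*\le4\delta_j$. Thus $Y(x)\le2\alpha z^*$.

Finally, consider consecutive points $u,v$ in the list formed by $p_o$, the near points in the order $\sigma$, and $p_f$. If $P$ stays in $B$ between them, then $\|u-v\|$ is at most the length of that portion of $P$. Otherwise, the portion has length at least $2z^*$ inside $B$, while $\|u-v\|\le4z^*$. It follows that $X(\sigma,x)\le2L_B$, and (9) gives $z(\sigma)=O(\Phi z^*)$. □

### B. Proof of the Lower Bound in Proposition 4

*Proof.* By scaling, assume that $R=1/4$. For an integer $K\ge1$ and a real number $\kappa\ge1$, put

$$H_k=\tfrac14(1+1/\kappa)^{-k},\qquad g_k=H_k-H_{k+1}=\frac{H_k}{\kappa+1}.$$

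Let $\Gamma$ start at $p_o=(0,H_1)$ and sweep the rows $[0,1]\times\{H_k\}$, $k=1,\dots,K$, in alternating directions, descending vertically between them. Let $p_f$ be its last point. Divide row $k$ into $\lfloor1/g_k\rfloor+1$ equal edges and each descent into two equal edges. The target points are the vertices of $\Gamma$ other than $p_o$ and $p_f$.

Removing an edge $f$ splits the vertices of $\Gamma$ into two sets. We claim that $f$ is the unique shortest segment between these sets.

Suppose first that $f$ lies in row $k$. A pair involving a vertex outside that row and its adjacent descent midpoints has vertical separation at least $g_k>|f|$. Any other pair has horizontal separation at least $|f|$, and only the endpoints of $f$ are at distance exactly $|f|$.

Suppose instead that $f$ lies in a descent. Every pair then has vertical separation at least $|f|$. Only the endpoints of $f$ are at distance exactly $|f|$, because the midpoint is the only vertex at its height.

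Thus $\Gamma$ is the unique minimum spanning tree, and it defines the unique shortest sequence $\sigma$. The two ends of each row are at distance $1$, so their service points in Lemma 2(ii) are at least $1/2$ apart, where $p_o$ and $p_f$ are their own service points. Hence $z(\sigma)\ge K/2$.

Row $k$ and the midpoint after it contain at most $1/g_k+3\le4\kappa/H_k$ vertices. The number of target points is therefore at most $16\kappa Ke^{K/\kappa}$, and their heights sum to at most $4\kappa K$. Serving them from the horizontal axis, as in Lemma 3, gives $z^*\le3+8\kappa K/\alpha$. Consequently,

$$\frac{z(\sigma)}{z^*}\ge\frac{K}{6+16\kappa K/\alpha}.$$

If $n<256\alpha$, take $\kappa=K=\lfloor\sqrt{\min\{n,\alpha\}/44}\rfloor$. When $K\ge1$, the instance has at most $n$ target points and ratio at least $K/7$. When $K=0$, use an instance with one target point, which has ratio $1$. Both bounds are $\Omega(\Phi)$, since $\Phi\le\sqrt n\le16\sqrt{\min\{n,\alpha\}}$.

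If $n\ge256\alpha$, take

$$K=\left\lfloor\min\left\{\alpha,\sqrt{\alpha\ln\frac{n}{16\alpha}}\right\}\right\rfloor\ge1,\qquad\kappa=\alpha/K\ge1.$$

The instance has at most $16\alpha e^{K^2/\alpha}\le n$ target points and ratio at least $K/22=\Omega(\min\{\alpha,\Phi\})$. □

## References

N. Agatz, P. Bouman, and M. Schmidt. Optimization approaches for the traveling salesman problem with drone. *Transportation Science*, 52(4):965–981, 2018.

J. G. Carlsson and S. Song. Coordinated logistics with a truck and a drone. *Management Science*, 64(9):4052–4069, 2018.

A. Dumitrescu and C. D. Tóth. The traveling salesman problem for lines, balls, and planes. *ACM Transactions on Algorithms*, 12(3), 2016. arXiv:1303.6659.

G. Erdoğan and E. A. Yıldırım. Exact and heuristic algorithms for the carrier-vehicle traveling salesman problem. *Transportation Science*, 55(1):101–121, 2021.

L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2(2):141–144, 1955.

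C. Gambella, A. Lodi, and D. Vigo. Exact solutions for the carrier-vehicle traveling salesman problem. *Transportation Science*, 52(2):320–330, 2018.

E. Garone, R. Naldi, A. Casavola, and E. Frazzoli. Cooperative mission planning for a class of carrier-vehicle systems. In *Proceedings of the 49th IEEE Conference on Decision and Control*, pages 1354–1359, 2010.

E. Garone, R. Naldi, and A. Casavola. Traveling salesman problem for a class of carrier-vehicle systems. *Journal of Guidance, Control, and Dynamics*, 34(4):1272–1276, 2011.

R. M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research*, 2(3):209–224, 1977.

S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14(4):305–321, 1995.

S. Poikonen and B. Golden. The mothership and drone routing problem. *INFORMS Journal on Computing*, 32(2):249–262, 2020.

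X. Wang, S. Poikonen, and B. Golden. The vehicle routing problem with drones: Several worst-case results. *Optimization Letters*, 11(4):679–697, 2017.
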